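# On the Tracking Error of Fixed Gain Estimation Processes: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random differential equation whose right hand side, up to a bounded perturbation, is bounded, Lipschitz-continuous, and L-mixing together with its vector difference quotient. A theorem of Gerencsér states that if the averaged equation is exponentially stable on a large enough domain, then the tracking error has an L-mixing majorant with explicit bounds. We give a short proof from first principles. The random solution is compared with countably many deterministic ones, chosen so that the starting error is a small fraction of the tracking error. Stability absorbs this error and a union bound controls the noise, so neither chaining nor second derivatives of the flow are needed. We also correct a time index in the original statement and relax its condition on the size of the domain, which cannot be met as printed.

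**Key words:** recursive estimation, random differential equations, L-mixing processes, averaging principle

**AMS Subject Classifications:** 60H10, 62L20, 93E12

## 1 Introduction

This note gives a simpler proof of the averaging principle on which Gerencsér based his analysis of fixed gain recursive estimators, Theorem 1.1 of [8]. The theorem belongs to the ODE method of Ljung [11] and continues the averaging theory of Geman [6]. It bounds the tracking error pathwise by a process that is both small and L-mixing.

Chau, Kumar, Rásonyi and Sabanis [4] adapted the method of [8] to discontinuous updating functions. They bound the mean error under a conditional form of L-mixing. Kumar, Borkar and Shetty [9] obtained mean square tracking bounds for martingale difference noise. Both papers use second derivatives of the averaged field, as [8] does. We know of no other proof of the theorem of [8] itself.

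The proof in [8] restarts the averaged flow from the current random state, weights the noise by the Jacobian of the flow, and takes a supremum over all possible states. This requires estimates of the second variation and of the inverse Jacobian. It also requires three results from [7]: a moment inequality, a maximal inequality in time, and a Kolmogorov-type inequality in the parameter. The local errors are then transported along the flow and summed.

Our observation is that the flow need not be restarted from exactly the right point. A starting error that is a small *fraction* of the current tracking error is absorbed by stability. It therefore suffices to use countably many starting points, accumulating geometrically at the averaged trajectory, and the supremum over these can be bounded by a sum. The resulting proof quotes no result on mixing processes.

Several ingredients are old. Step 1 is Alekseev's formula [1], used as in [6, 8]. Comparison on time windows by Gronwall's lemma is standard [3], and integrating the noise along deterministic trajectories is taken from [8]. Nets whose mesh is proportional to the distance from a centre are familiar in statistics, from Le Cam's work [10] and the peeling device [13]. The sources of the lemma in the Appendix are given there.

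We now fix the notation. Write $\|X\|_m=\mathrm E^{1/m}|X|^m$. Let $(\mathcal F_t)_{t\ge0}$ be an increasing and $(\mathcal F_t^+)_{t\ge0}$ a decreasing, right-continuous family of $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$ for each $t$. For a process $x=(x_t(\theta))$ depending on a parameter, put

$$M_m(x)=\sup_{t,\theta}\|x_t(\theta)\|_m,\qquad \gamma_m(\tau,x)=\sup_{t\ge\tau,\ \theta}\|x_t(\theta)-\mathrm E(x_t(\theta)\mid\mathcal F^+_{t-\tau})\|_m,$$

and $\Gamma_m(x)=\int_0^\infty\gamma_m(\tau,x)\,d\tau$. In discrete time the integral is replaced by the sum over $\tau\ge1$. A progressively measurable process is *L-mixing* if $M_m$ and $\Gamma_m$ are finite for all $1\le m<\infty$. Both quantities are nondecreasing in $m$.

The difference quotient of $x$ is the vector

$$\Delta x/\Delta\theta=\frac{x_t(\theta')-x_t(\theta)}{|\theta'-\theta|},$$

with the pair $\theta\neq\theta'$ as parameter. (Section 1 of [8] prints a norm in the numerator. The vector is what is used in Lemma 2.2 and verified in Lemma 3.4 of that paper.) We set $M'_m(x)=M_m(x)+M_m(\Delta x/\Delta\theta)$, and define $\gamma_m'$ and $\Gamma'_m$ likewise.

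Let $D\subset\mathbb R^p$ be open. Suppressing $\omega$, we study

$$\dot\theta_t=H(t,\theta_t)+\delta H(t),\qquad \theta_s=\xi. \tag{1.1}$$

**Condition 1.1** The random field $H$ is continuous in $t$. For all $t\ge 0$, all $\omega$ and all $\theta,\theta'\in D$,
$$|H(t,\theta)|\le K,\qquad |H(t,\theta')-H(t,\theta)|\le L|\theta'-\theta|.$$

**Condition 1.2** The process $\delta H$ is measurable, and $|\delta H(t)|\le\delta K\le K$.

**Condition 1.3** Both $H$ and $\Delta H/\Delta\theta$ are L-mixing.

Put $\overline H=H-\mathrm EH$, and suppose that $\mathrm EH(t,\theta)=G(t,\theta)+\delta G(t)$. The averaged equation is

$$\dot y_t=G(t,y_t),\qquad y_s=\xi, \tag{1.2}$$

and $y(t,s,\xi)$ denotes its general solution.

**Condition 1.4** The functions $G$ and $\partial G/\partial y$ are continuous, and $|G|\le K$.

This makes $y(t,s,\xi)$ continuously differentiable. We omit the assumption on second derivatives made in [8].

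**Condition 1.5** We have $|\delta G(t)|\le\delta K$.

**Condition 1.6** There are compact sets $D_\xi\subset D_y\subset D_\theta\subset D_0\subset D$ and a number $d>0$ with the following properties. Solutions of (1.2) started in $D_\xi$ stay in $\operatorname{int}D_y$, those started in $D_\theta$ stay in $\operatorname{int}D_0$, and the open $d$-neighborhood of $D_y$ lies in $D_\theta$.

**Condition 1.7** There are $c_0\ge1$ and $\alpha>0$ such that
$$\Big\|\frac{\partial y}{\partial\xi}(t,v,x)\Big\|\le c_0e^{-\alpha(t-v)}\qquad(0\le v\le t,\ x\in D_\theta).$$

Finally, let

$$T=\alpha^{-1},\qquad K_0=\sup_{t,\theta,\omega}|H+\delta H-G|\le 3K,\qquad \rho=c_0K_0\alpha^{-1}.$$

**Theorem 1.1** *Suppose that Conditions 1.1–1.7 hold and that $d>\rho$. Fix $s\ge0$ and $\xi\in D_\xi$. Then $\theta_t$ exists for all $t\ge s$, lies in $D_\theta$, and satisfies $|\theta_t-y_t|\le\rho$. There is a process $(\delta_n)_{n\ge0}$, L-mixing with respect to $(\mathcal F_{(n+1)T},\mathcal F^+_{(n+1)T})$, such that*

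$$|\theta_t-y_t|\le\delta_n\qquad(nT\le t\le(n+1)T,\ t\ge s).$$

*For every $2<m<\infty$ it satisfies*

$$M_m(\delta)\le C_m\Big[\alpha^{-1/2}\big(M'_m(\overline H)\Gamma'_m(\overline H)\big)^{1/2}+\alpha^{-1}\delta K\Big], \tag{1.3}$$

$$\Gamma_m(\delta)\le C_m\Big[\alpha^{-1/2}\big(M'_m(\overline H)\Gamma'_m(\overline H)\big)^{1/2}+\Gamma'_m(\overline H)\Big], \tag{1.4}$$

*where $C_m=c(p,m)\,c_0^4(1+K\alpha^{-1})\exp\big(5(1+p/m)c_0L\alpha^{-1}\big)$.*

The same moment order appears on both sides, and $\alpha$ need not be small. The estimates of [8] follow at once.

**Corollary 1.2** ([8, Theorem 1.1]) *Under the assumptions of Theorem 1.1 we have $|\theta_t-y_t|\le4c_0K\alpha^{-1}$. For $2<q<\infty$ and $r>p$,*

$$M_q(\delta)\le C\alpha^{-1/2}\big(M'_{qr}(\overline H)\Gamma'_{qr}(\overline H)\big)^{1/2}+C\alpha^{-1}\delta K,$$

$$\Gamma_q(\delta)\le C\alpha^{-1/2}\big(M'_{qr}(\overline H)\Gamma'_{qr}(\overline H)\big)^{1/2}+C\alpha^{-1}\delta K+C\,\Gamma'_{qr}(\overline H),$$

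*where $C=c_2\exp\big(30c_0^4(1+L\alpha^{-1})(1+K\alpha^{-1})\big)$ and $c_2$ depends only on $p,q,r$.*

These statements make two corrections to [8], both justified in Section 3.

First, [8] assumes $d>4c_0K\alpha^{-1}$ (printed with a stray factor $\lambda$). This implies our assumption $d>\rho$, but it is incompatible with the other conditions. Our assumption can be met.

Second, [8] attaches $\delta_n$ to the $\sigma$-algebras at time $nT$. Since $\delta_n$ bounds the error up to time $(n+1)T$, it cannot in general be both small and $\mathcal F_{nT}$-measurable. Only adaptedness is affected: we prove (1.4) for either indexing.

## 2 The Proofs

The proof of Theorem 1.1 has five steps, of which the first two are pathwise. Write $\varepsilon_t=\theta_t-y_t$.

**Step 1** *We have $|\varepsilon_t|\le\rho$ for all $t\ge s$.*

Suppose that $|\varepsilon_v|<d$ on $[s,t]$, so that $\theta_v\in D_\theta$ there. Differentiate $v\mapsto y(t,v,\theta_v)$, using the flow identity $\partial_vy(t,v,x)=-\partial_\xi y(t,v,x)G(v,x)$. This gives

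$$\varepsilon_t=\int_s^t\frac{\partial y}{\partial\xi}(t,v,\theta_v)\big(\dot\theta_v-G(v,\theta_v)\big)\,dv .$$

Hence $|\varepsilon_t|\le c_0K_0\alpha^{-1}=\rho<d$. By continuity $|\varepsilon_t|$ never reaches $d$. The solution therefore stays in the compact set $D_\theta$ and exists for all $t\geq s$.

The next lemma provides the starting points for the comparison.

**Lemma 2.1** *Let $0<\kappa\le1$. The ball $\{|x|\le\rho\}$ has a countable subset $Z$, containing $0$, such that each $x$ in the ball satisfies $|x-z|\le\kappa|x|$ for some $z\in Z$, and*

$$\sum_{z\in Z}|z|^m\le2(5/\kappa)^p\rho^m\qquad(m\ge1).$$

**Proof:** Let $U$ be a maximal $\kappa/2$-separated subset of the closed unit ball. Every point of that ball is within $\kappa/2$ of $U$, and comparing volumes gives $\#U\le(1+4/\kappa)^p\le(5/\kappa)^p$. Take $Z=\{0\}\cup\bigcup_{j\ge0}2^{-j}\rho\,U$. If $2^{-j-1}\rho<|x|\le2^{-j}\rho$, then $x$ is within $2^{-j-1}\rho\kappa\le\kappa|x|$ of $2^{-j}\rho\,U$. The bound on the sum follows from the geometric series. ∎

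From now on let

$$N=\lceil\log(8c_0)\rceil,\qquad \ell=(N+1)T,\qquad B=e^{L\ell},$$

and take $Z$ from the lemma with $\kappa=1/(4B)$.

For an integer $n$ with $(n+1)T>s$, consider the window $[a,b]$ with

$$a=\max\{s,(n-N)T\},\qquad b=(n+1)T.$$

Its length is at most $\ell$. On it define the deterministic trajectories $y^z_t=y(t,a,y_a+z)$ for $z\in Z$, so that $y^0_t=y_t$. The segment from $y_a$ to $y_a+z$ lies in $D_\theta$, so Condition 1.7 gives

$$|y_t^z-y_t|\le c_0e^{-\alpha(t-a)}|z|. \tag{2.1}$$

Put

$$u_t^z=\overline H(t,y_t^z),\qquad \eta_n=\sup_{z\in Z}\ \max_{a\le t\le b}\Big|\int_a^tu_v^z\,dv\Big|,\qquad \varepsilon_n^*=\max_{\max\{s,nT\}\le t\le b}|\varepsilon_t|.$$

For all other integers $n$, put $\eta_n=\varepsilon_n^*=0$.

**Step 2** *We have $\varepsilon_n^*\le\delta_n$, where*

$$\delta_n=4B\ell\,\delta K+B\sum_{j\ge0}2^{-j}\eta_{n-jN}. \tag{2.2}$$

Let $(n+1)T>s$. By Step 1 we can choose $z\in Z$ with $|\varepsilon_a-z|\le|\varepsilon_a|/(4B)$. Subtracting the equations for $\theta_t$ and $y_t^z$ gives

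$$\theta_t-y_t^z=\varepsilon_a-z+\int_a^t\big(H(v,\theta_v)-H(v,y_v^z)\big)\,dv+\int_a^t\big(u_v^z+\delta H(v)+\delta G(v)\big)\,dv .$$

By Gronwall's lemma,

$$|\theta_t-y_t^z|\le\tfrac14|\varepsilon_a|+B(\eta_n+2\ell\,\delta K)\qquad(a\le t\le b).$$

If $a=s$, then $\varepsilon_a=z=0$. Otherwise $a=(n-N)T$, so $|\varepsilon_a|\le\varepsilon^*_{n-N}$. Since $|z|\le2|\varepsilon_a|$, inequality (2.1) then gives

$$|y_t^z-y_t|\le2c_0e^{-N}|\varepsilon_a|\le\tfrac14|\varepsilon_a|\qquad(nT\le t\le b).$$

In both cases

$$\varepsilon_n^*\le\tfrac12\varepsilon^*_{n-N}+B(\eta_n+2\ell\,\delta K),$$

and iteration proves the claim.

Now fix $m>2$. Abbreviate $M'=M'_m(\overline H)$, $\gamma'(\tau)=\gamma'_m(\tau,\overline H)$ and $\Gamma'=\Gamma'_m(\overline H)$, and put

$$R=1+2c_0\rho\,(20B)^{p/m}.$$

**Step 3** *We have*

$$M_m(\eta)\le4pmR\,(\ell M'\Gamma')^{1/2}. \tag{2.3}$$

For any real random variables $Y_z$, $z\in Z$,

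$$\sup_z|Y_z|\le|Y_0|+\Big(\sum_z|Y_z-Y_0|^m\Big)^{1/m}.$$

Taking $L^m$ norms and using Lemma 2.1, we obtain the union bound

$$\|Y_0\|_m\le A\ \text{ and }\ \|Y_z-Y_0\|_m\le c_0|z|A\ \text{ for all }z\quad\Longrightarrow\quad\big\|\sup_z|Y_z|\big\|_m\le RA. \tag{2.4}$$

The processes $u^z$ are bounded, continuous, adapted and centered, because the trajectories $y^z$ are deterministic. The $L^m$ norms and mixing coefficients of $u^0$ are at most $M'$ and $\gamma'$. By (2.1), the difference $u_t^z-u_t^0$ is a value of $\Delta\overline H/\Delta\theta$ multiplied by a deterministic number in $[0,c_0|z|]$. The corresponding bounds for $u^z-u^0$ are therefore $c_0|z|M'$ and $c_0|z|\gamma'$.

Apply Lemma 4.1 of the Appendix to $u^0$ and to $u^z-u^0$. It shows that $Y_z=\max_t|\int_a^tu_v^z\,dv|$ satisfies the hypothesis of (2.4) with $A=4pm(\ell M'\Gamma')^{1/2}$. This proves (2.3).

To measure the dependence of $\eta$ on the past, define for every integer $i$

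$$g_i=\sup_{n\ge i-1}\big\|\eta_n-\mathrm E(\eta_n\mid\mathcal F^+_{(n+1-i)T})\big\|_m .$$

Clearly $g_i\le2M_m(\eta)$.

**Step 4** *We have*

$$\sum_{i>N}g_i\le2(N+1)R\,\Gamma'. \tag{2.5}$$

Let $i>N$, $n\ge i-1$ and $(n+1)T>s$. Then $\sigma=(n+1-i)T$ lies in $[0,a]$. Define $\eta_n^+$ in the same way as $\eta_n$, with $u_v^z$ replaced by a jointly measurable version of $\mathrm E(u_v^z\mid\mathcal F_\sigma^+)$. Then $\eta_n^+$ is $\mathcal F_\sigma^+$-measurable, and

$$|\eta_n-\eta_n^+|\le\sup_zY_z,\qquad\text{where now}\quad Y_z=\int_a^b\big|u_v^z-\mathrm E(u_v^z\mid\mathcal F_\sigma^+)\big|\,dv .$$

By Minkowski's inequality and the bounds on mixing coefficients in Step 3, (2.4) applies with $A=\int_a^b\gamma'(v-\sigma)\,dv$. Conditional expectation is a contraction in $L^m$, so

$$\|\eta_n-\mathrm E(\eta_n\mid\mathcal F_\sigma^+)\|_m\le2\|\eta_n-\eta_n^+\|_m\le2R\int_{(i-N-1)T}^{iT}\gamma'(\tau)\,d\tau .$$

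The last expression bounds $g_i$. Almost every $\tau$ lies in at most $N+1$ of these intervals of integration, and (2.5) follows.

**Step 5** *The process $(\delta_n)$ is L-mixing and satisfies (1.3) and (1.4).*

By (2.2), $\delta_n$ is $\mathcal F_{(n+1)T}$-measurable, does not depend on $m$, and satisfies

$$M_m(\delta)\le2BM_m(\eta)+4B\ell\,\delta K. \tag{2.6}$$

For $\tau\ge1$ and $n\ge\tau-1$, the same formula gives

$$\big\|\delta_n-\mathrm E(\delta_n\mid\mathcal F^+_{(n+1-\tau)T})\big\|_m\le B\sum_{j\ge0}2^{-j}g_{\tau-jN}.$$

Sum the right hand side over $\tau\ge1$. For fixed $j$, exactly $(j+1)N$ of the indices $\tau-jN$ are at most $N$. For these use $g_i\le2M_m(\eta)$, and for the others use (2.5). Since $\sum_j(j+1)2^{-j}=4$, we get

$$\Gamma_m(\delta)\le8BN\,M_m(\eta)+4B(N+1)R\,\Gamma'. \tag{2.7}$$

If the $\sigma$-algebras are indexed by $nT$, the lag $\tau$ becomes $\tau+1$ in this computation, so (2.7) still holds.

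It remains to bound the constants. From $N+1\le5c_0$ and $\rho\le3c_0K\alpha^{-1}$ we have

$$\ell\le5c_0\alpha^{-1},\qquad B\le e^{5c_0L/\alpha},\qquad R\le6c_0^2(1+K\alpha^{-1})(20B)^{p/m}.$$

Substituting (2.3) into (2.6) and (2.7) gives (1.3) and (1.4) with the constant $360\,pm\,c_0^{3/2}BR$. This is at most $C_m$ for $c(p,m)=2160\,pm\,20^{p/m}$. As $m>2$ was arbitrary, $(\delta_n)$ is L-mixing, and Theorem 1.1 is proved. ∎

**Proof of Corollary 1.2:** The first claim follows from $K_0\le3K$. For the others take $m=qr$, so that $M_q(\delta)\le M_m(\delta)$ and $\Gamma_q(\delta)\le\Gamma_m(\delta)$. Since $m>2p$, we have $5(1+p/m)<8$. Using $x\le e^x$ for the factor $c_0^4(1+K\alpha^{-1})$, we get

$$C_m\le c(p,qr)\exp\big(9c_0^4(1+L\alpha^{-1})(1+K\alpha^{-1})\big).\qquad∎$$

## 3 A Fixed Gain Example and Two Remarks

Nothing in this section is needed for the proofs above. The example shows that the assumptions of Theorem 1.1 can be met, and that the shift of the time index is necessary.

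**Example** Let $\zeta_0,\zeta_1,\dots$ be independent symmetric signs, with $\mathcal F_t=\sigma(\zeta_k:k<t)$ and $\mathcal F_t^+=\sigma(\zeta_k:k>t)$. For a gain $0<\lambda\le1$ and $D=(-5,5)$, set

$$H(t,\theta)=\lambda(\zeta_k\sin^2\pi t-\theta)\quad(k\le t\le k+1),\qquad G(t,y)=-\lambda y,$$

with $\delta H=\delta G=0$. Let $D_\xi,D_y,D_\theta,D_0$ be the closed intervals about $0$ of radii $\frac12,1,3,4$. All conditions hold with

$$K=6\lambda,\qquad K_0=L=\alpha=\lambda,\qquad\delta K=0,\qquad c_0=1,\qquad d=2>\rho=1.$$

Since $M'_m(\overline H)$ and $\Gamma'_m(\overline H)$ are $O(\lambda)$, Theorem 1.1 shows that $M_m(\delta)$ and $\Gamma_m(\delta)$ are $O(\lambda^{1/2})$.

Now let $s=\xi=0$, and let $T=1/\lambda$ be an integer. With positive probability $\zeta_0=\dots=\zeta_{T-1}=1$, and then $\theta_T-y_T\ge1/(2e)$. As $\mathcal F_0$ is trivial, an $\mathcal F_0$-measurable majorant $\delta_0$ would be a constant of at least $1/(2e)$. It could not be $O(\lambda^{1/2})$.

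**Remark 3.1** (The size of the domain.) Conditions 1.4, 1.6 and 1.7 force $d\le2c_0K\alpha^{-1}$.

Indeed, $D_\theta$ contains a closed ball of radius $d$. Run the averaged flow from the two ends of a diameter for the time $t=\alpha^{-1}\log(2c_0)$. By Condition 1.7 their distance drops from $2d$ to at most $d$. Each point moves by at most $Kt$, so $d\le2Kt\le2c_0K\alpha^{-1}$.

Thus the threshold $d>4c_0K\alpha^{-1}$ of [8] is never satisfied. The confinement argument, there as here, uses only a bound on $H+\delta H-G$. This is why we state the theorem in terms of $K_0$.

**Remark 3.2** (A common majorant.) Our process $(\delta_n)$ depends on $(s,\xi)$, although its bounds do not. Theorem 1.1 of [8] allows this, but its proof notes that one majorant serves all initial data. Corollary 1.2 also holds in that form, with $c_2$ depending in addition on $D_\theta$.

To see this, replace (2.4) by Kolmogorov's chaining inequality [14, Corollary 2.2.5] in the following form. If $I\subset\mathbb R^k$ is bounded and countable, $m>k$, $\|Y_i\|_m\le A$ and $\|Y_i-Y_j\|_m\le A|i-j|$, then

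$$\big\|\sup_{i\in I}|Y_i|\big\|_m\le c(k,m,\operatorname{diam}I)\,A.$$

For $n\ge0$, let $w=\max\{0,(n-N)T\}$ and $b=(n+1)T$. On $[w,b]$ consider the curves $\varphi^{a,x}_v=y(\max\{v,a\},a,x)$, with $(a,x)\in[w,b]\times D_\theta$. The variable

$$\tilde\eta_n=2\sup_{a,x}\ \max_{w\le t\le b}\Big|\int_w^t\overline H(v,\varphi_v^{a,x})\,dv\Big|$$

dominates $\eta_n$ for every $(s,\xi)$, so it may replace $\eta_n$ in (2.2). Since $G=\mathrm EH-\delta G$ is $L$-Lipschitz, Gronwall's lemma gives

$$|\varphi_v^{a,x}-\varphi_v^{a',x'}|\le B\big(|x-x'|+K|a-a'|\big).$$

We may therefore restrict the supremum to a countable dense set of indices $((a-w)/\ell,x)\in[0,1]\times D_\theta$. For $m>p+1$, Steps 3 and 4 then hold for $\tilde\eta$ with $R=c(p,m,D_\theta)B(1+K\ell)$, and (2.6) and (2.7) follow as before. This covers $m=qr>2p\ge p+1$. The resulting constant is at most $c_2\exp\big(11c_0^4(1+L\alpha^{-1})(1+K\alpha^{-1})\big)$.

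## 4 Appendix: A Maximal Inequality

Apart from its constant, the following lemma is a special case of Theorems 1.1 and 5.1 of [7]; see also [2, Appendix B]. Expanding the $m$-th power twice is the usual way to prove the moment bound, and goes back in this setting to [7]. We apply the same computation to the integral reflected at its running maximum, which gives the maximal bound as well. Related uses of the running maximum appear in Garsia [5] and Rio [12].

**Lemma 4.1** *Let $m>2$, and let $(u_t)_{a\le t\le b}$ be a bounded, continuous, adapted, centered process in $\mathbb R^p$. Suppose that*

$$\|u_t\|_m\le M,\qquad\|u_t-\mathrm E(u_t\mid\mathcal F_v^+)\|_m\le\gamma(t-v)\qquad(a\le v\le t\le b),$$

*and let $\Gamma=\int_0^\infty\gamma(\tau)\,d\tau$. Then*

$$\Big\|\max_{a\le t\le b}\Big|\int_a^tu_v\,dv\Big|\Big\|_m\le4pm\big((b-a)M\Gamma\big)^{1/2}.$$

**Proof:** First let $u$ be real-valued. Put $S_t=\int_a^tu_v\,dv$ and $S_t^*=\max_{a\le v\le t}S_v$, and let $X$ be either $S$ or $S-S^*$. In both cases $X$ is bounded, adapted and Lipschitz, and $X_a=0$. Also $\dot X=u$ wherever $X\ne0$, because $S^*$ is locally constant where $S<S^*$.

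The function $f(x)=|x|^m$ is $C^2$, with $f'(0)=f''(0)=0$. Applying the chain rule to $f(X)$ and then to $f'(X)$ gives

$$|X_t|^m=\int_a^tf'(X_w)u_w\,dw=m(m-1)\int_a^t\!\int_a^w|X_v|^{m-2}u_vu_w\,dv\,dw .$$

The factor $|X_v|^{m-2}u_v$ is $\mathcal F_v$-measurable, hence independent of the centered variable $\mathrm E(u_w\mid\mathcal F_v^+)$. Subtracting this variable from $u_w$ therefore leaves the expectation of the integrand unchanged. With $\mu=\sup_t\|X_t\|_m<\infty$, Hölder's inequality bounds that expectation by $\mu^{m-2}M\gamma(w-v)$. Thus

$$\mu^m\le m^2\mu^{m-2}(b-a)M\Gamma,\qquad\text{so}\qquad \mu\le m\big((b-a)M\Gamma\big)^{1/2}.$$

Since $S_b^*=S_b-(S_b-S_b^*)$, the two choices of $X$ together give $\|S_b^*\|_m\le2m((b-a)M\Gamma)^{1/2}$. The lemma follows by summing this bound over the $2p$ signed coordinates $\pm u^1,\dots,\pm u^p$. ∎

## References

[1] V.M. Alekseev. An estimate for the perturbations of the solutions of ordinary differential equations, *Vestnik Moskov. Univ. Ser. I Mat. Meh.* no. 2 (1961), 28–36. (In Russian.)

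[2] M. Barkhagen, N.H. Chau, É. Moulines, M. Rásonyi, S. Sabanis, and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case, arXiv:1812.02709.

[3] V.S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge: Cambridge University Press, 2008.

[4] H.N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis. On fixed gain recursive estimators with discontinuity in the parameters, *ESAIM: Probability and Statistics* **23** (2019), 217–244.

[5] A.M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem, *J. Math. Mech.* **14** (1965), 381–382.

[6] S. Geman. Some averaging and stability results for random differential equations, *SIAM J. Appl. Math.* **36** (1979), 86–105.

[7] L. Gerencsér. On a class of mixing processes, *Stochastics* **26** (1989), 165–191.

[8] L. Gerencsér. On fixed gain recursive estimation processes, *J. Mathematical Systems, Estimation, and Control* **6(3)** (1996), 1–31.

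[9] B. Kumar, V. Borkar, and A. Shetty. Non-asymptotic error bounds for constant stepsize stochastic approximation for tracking mobile agents, arXiv:1802.07759.

[10] L. Le Cam. Convergence of estimates under dimensionality restrictions, *Ann. Statist.* **1** (1973), 38–53.

[11] L. Ljung. Analysis of recursive stochastic algorithms, *IEEE Trans. Automat. Control* **22** (1977), 551–575.

[12] E. Rio. A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws, *Ann. Probab.* **23** (1995), 918–937.

[13] S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge: Cambridge University Press, 2000.

[14] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes.* New York: Springer-Verlag, 1996.
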